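# Learning the Treatment Encoder: Budget-Constrained Individualized Rules for Combination Treatments with Interactions of All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ treatments there are $2^K$ combinations, far more than a trial can test. Double encoder models address this with a low-dimensional representation of the combinations, but low dimension alone does not make the best rule learnable. We show that it does under one sign condition on high-order interactions. The condition covers independent drug action with arbitrary cross-resistance, and high-order effects that are all synergistic or all antagonistic. We construct an adaptive trial that learns a treatment encoder and certifies it on every combination. Its size is polynomial in $K$, the inverse accuracy and the dimension of the best encoder, which need not be known. With arm-wise regressions and a knapsack step, it yields nearly optimal individualized rules for all costs and budgets at once. Sparse interactions of any order require only polynomially many patients. Without sparsity, $\exp\{\tilde O(K^{1/3})\}$ patients suffice. At inverse-polynomial accuracy, every single-stage design needs superpolynomially many patients in the first case and $\exp\{\Omega(\sqrt K)\}$ in the second.

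## 1. Introduction

Cancer and many chronic diseases are treated with several drugs at once, and the best combination differs between patients. An individualized treatment rule (ITR) must therefore choose among exponentially many options, usually under a budget. Most of these options will never have been given to anyone.

Model-based methods (Qian and Murphy, 2011) and direct-search methods (Zhao et al., 2012) regard the options as unrelated arms. Liang et al. (2018) share information across combinations, but their consistency result restricts interactions. Xu, Fu and Qu (2023) allow interactions through a double encoder model (DEM), in which the treatment effect is the inner product of a covariate encoder and a treatment encoder. They impose budgets through a multi-choice knapsack problem. Their aim is a sample size governed by $K$ and the size of the encoders, rather than by $2^K$.

That aim faces an obstacle. A regression fit controls the error averaged over assigned combinations, whereas a rule may select any combination. Passing from one to the other costs, in general, the reciprocal of the smallest propensity, which is at least $2^K$. Xu, Fu and Qu name this failure of positivity as an open direction. Low rank does not remove it: if exactly one unknown combination works, the model has rank one and exhaustive search is necessary.

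In this paper, we remove the obstacle when the high-order interactions share a sign. The leading example is independent drug action, under which each patient responds as to the most effective drug received. Palmer and Sorger (2017) found that this model explains much of the benefit of cancer combinations. Their evidence includes the xenograft collection of Gao et al. (2015), which Xu, Fu and Qu also analyze.

Our contributions are as follows. First, we give an adaptive trial whose size is polynomial in the dimension of the best linear encoder of the combinations (Theorem 1). It needs no positivity, no bound on interaction order and no minimum effect size. Second, the encoder reduces ITR estimation under every budget to ordinary regressions on the selected arms (Theorem 2). Third, we bound the dimension, obtaining polynomial, quasi-polynomial and subexponential sample sizes for three natural models (Theorem 3). Fourth, we show that adaptivity, the sign condition and a small encoder are each needed (Theorem 4 and Proposition 1).

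Without covariates, the basic problem is to learn a coverage function on all sets from noisy evaluations. Chakrabarty and Huang (2012) recover a coverage function with $s$ terms from $O(Ks)$ exact evaluations. Erginbas et al. (2026) treat signed sparse models, also with exact evaluations. The partial-identification method of Wigderson and Yehudayoff (2016) tolerates noise at quasi-polynomial cost. Van Doornmalen et al. (2026) give tight noisy bounds for low-degree and sparse models in the parity basis, where one of our terms can have exponentially many coefficients. For unrestricted coverage functions, the best earlier bound we know is $\exp\{\tilde O(\sqrt K)\}$, from approximate inclusion–exclusion (Linial and Nisan, 1990). We lower its exponent to $K^{1/3}$. All our guarantees are relative to the exact optimum. For general submodular outcomes, beating the ratio $1-1/e$ takes exponentially many evaluations (Nemhauser and Wolsey, 1978). Balkanski et al. (2017) show that even coverage functions cannot be optimized from polynomially many passive samples.

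Section 2 sets up the model, Section 3 describes the trial, Section 4 states the guarantees, and Section 5 discusses what remains open. All proofs are in the supplementary materials.

## 2. Notations and Background

A combination is a set $a\subseteq[K]=\{1,\dots,K\}$, with $K\ge2$. Patients are independent copies of covariates $X$ and potential outcomes $Y(a)\in[0,1]$. Write $Q(x,a)=\mathbb E\{Y(a)\mid X=x\}$. A trial assigns one combination to each patient, using earlier data, the patient's covariates and randomization, and observes the corresponding outcome. It is *single-stage* if assignments do not depend on outcomes. This includes factorial experiments and unconfounded observational studies.

The DEM of rank $r$ is
$$Q(x,a)=m(x)+\alpha(x)^T\beta^*(a),\qquad \alpha(x),\beta^*(a)\in\mathbb R^r, \tag{1}$$
with all three functions unknown and unrestricted.

After the trial, a new cohort $X_1,\dots,X_N$ is drawn from the covariate distribution. For a cost function $c$ and a feasible budget $B$, the goal is
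$$\max_{a_1,\dots,a_N}\ \frac1N\sum_{i}Q(X_i,a_i)\quad\text{subject to}\quad\frac1N\sum_i c(a_i)\le B. \tag{2}$$
The *value reduction* $\Delta_{c,B}$ of a feasible allocation is this maximum minus the value it attains.

For $z\subseteq[K]$, let $\chi_a(z)=\mathbb I(a\cap z=\emptyset)$. By Möbius inversion, every $Q$ has a unique expansion
$$1-Q(x,a)=\sum_{z\subseteq[K]}\theta_z(x)\chi_a(z),\qquad \theta_z(x)=\sum_{v\subseteq z}(-1)^{|z\setminus v|}\{1-Q(x,[K]\setminus v)\}. \tag{3}$$
For $z\neq\emptyset$, the coefficient $\theta_z$ is a benefit obtained once at least one drug in $z$ is given.

**Assumption 1.** For a known $d\ge0$, we have $\theta_z(x)\ge0$ for all $x$ and all $|z|>d$.

Effects of order at most $d$ are unrestricted, so $d=2$ allows any side effects and any pairwise synergy or antagonism. The assumption covers two settings.

*Independent drug action.* Let $Y(a)=\max_{k\in a\cup\{0\}}Z_k$, where $Z_0,\dots,Z_K\in[0,1]$ have any joint law with $X$. For an independent uniform variable $\xi$,
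$$\theta_z(x)=\mathbb P\big(Z_0\le \xi,\ \{k\in[K]:Z_k>\xi\}=z\mid X=x\big).$$
So Assumption 1 holds with $d=0$.

*Synergy or antagonism.* Write the usual factorial expansion $Q(x,a)=\sum_z\zeta_z(x)\mathbb I(z\subseteq a)$. If $\zeta_z\ge0$ for all $|z|>d$, then $1-Q(x,[K]\setminus a)$ satisfies Assumption 1. If $\zeta_z\le0$ for all $|z|>d$, then $Q(x,[K]\setminus a)$ does. Our method estimates $Q$ at every combination, so it applies to both cases after relabeling.

## 3. Methodology

### 3.1 Treatment Encoder

Formula (3) gives $\theta_\emptyset\ge0$, and $|\theta_z|\le2^{|z|-1}$ for $z\ne\emptyset$. Put $\kappa_z=2^{|z|-1}$ for $1\le|z|\le d$, and $\kappa_z=0$ otherwise. Then $\mu_x=\theta(x)+\kappa$ is a nonnegative measure on the subsets of $[K]$. Its total mass is at most
$$1+\sum_{j=1}^d2^{j-1}\binom Kj\le H:=(K+1)^d .$$
We write $\nu(F)=\sum_z\nu_zF(z)$ for any measure $\nu$, and set $\mu=\mathbb E\mu_X$. Thus
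$$\mu_x(\chi_a)=1-Q(x,a)+\kappa(\chi_a), \tag{4}$$
where the last term is known.

The method rests on the identity $\chi_a\chi_b=\chi_{a\cup b}$. The inner product of $\chi_a$ and $\chi_b$ in $L^2(\mu)$ can therefore be measured by administering $a\cup b$. This kind of positive definiteness is classical (Berg et al., 1984). Here it lets a trial examine the geometry of an unobserved measure.

Define the *encoder dimension* $D(\tau)$ as the least integer $D\ge1$ such that some subspace of $L^2(\mu)$ of dimension at most $D$ is within squared distance $\tau$ of every $\chi_a$.

For a set $\mathcal E$ of combinations, let $\mathcal F(\mathcal E)$ be the span of $\{\chi_e:e\in\mathcal E\}$. For $F=\sum_ef_e\chi_e$, put $\|F\|_1=\sum_e|f_e|$. Suppose $U_a=\sum_{e\in\mathcal E}\beta_e(a)\chi_e$ satisfies $U_a\ge\chi_a$ at every $z$. Define
$$Q_\beta(x,a)=1+\kappa(\chi_a)-\sum_{e\in\mathcal E}\beta_e(a)\{1-Q(x,e)+\kappa(\chi_e)\}. \tag{5}$$
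This is a double encoder. Up to a known offset, its treatment encoder is $\beta(a)$, and its covariate encoder consists of the regression functions of the arms in $\mathcal E$. By (4),
$$Q(x,a)-Q_\beta(x,a)=\mu_x(U_a-\chi_a)\ge0. \tag{6}$$
If also $L_a\le\chi_a$ with $L_a\in\mathcal F(\mathcal E)$, then the mean of (6) is at most $\mu(U_a-L_a)$. This bound involves only arms in $\mathcal E$, so the trial can verify it without administering $a$.

### 3.2 Estimation and Implementation

The *prefixes* of $a$ are the sets $a\cap[j]$, $0\le j\le K$.

**Algorithm 1.** Input: $d$, an accuracy $\omega$ and a level $\delta$. Start with $\mathcal P=\{\emptyset\}$. At stage $t=1,2,\dots$:

1. Set $M=|\mathcal P|$, $\eta=\omega/(168K^3M)$ and
$$\mathcal E=\{p\cup p'\cup v:\ p,p'\in\mathcal P,\ |v|\le3\}.$$
2. Give each $e\in\mathcal E$ to $\lceil\log(4t^2|\mathcal E|/\delta)/(2\eta^2)\rceil$ new patients, regardless of covariates. Let $\bar Y_e$ be their mean outcome. Put $\hat\mu(\chi_e)=1-\bar Y_e+\kappa(\chi_e)$, and extend $\hat\mu$ linearly to $\mathcal F(\mathcal E)$.
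3. Call $a$ *certified* if there are $L_a,U_a\in\mathcal F(\mathcal E)$ with $L_a\le\chi_a\le U_a$ everywhere and
$$\hat\mu(U_a-L_a)+2\eta(\|U_a\|_1+\|L_a\|_1)\le\omega. \tag{7}$$
4. If every $a$ is certified, return $\mathcal E$ and the coefficient vectors $\beta(a)$ of the $U_a$. Otherwise, add all prefixes of one uncertified combination to $\mathcal P$.

Step 3 is a linear feasibility problem. Neither $\mu$ nor $D$ is an input.

If only combinations of at most $k$ drugs are candidates, it suffices to certify those. The proofs are unchanged, and no participant then receives more than $2k+3$ drugs.

### 3.3 Budget-Constrained Rule

A last stage enrolls new patients on the arms in $\mathcal E$ and estimates each $Q(\cdot,e)$ by any regression method, giving $\tilde Q(\cdot,e)$. Substituting these estimates in (5) defines $\hat Q(x,a)$ for all $a$. We then solve the knapsack problem (2) with $\hat Q$ in place of $Q$. Costs and budgets enter only at this point.

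## 4. Theoretical Guarantees

Throughout, $C$ denotes an absolute constant.

### 4.1 Value Reduction Bound

**Theorem 1.** Let Assumption 1 hold, let $\omega,\delta\in(0,1)$, and put
$$T=1+5\,D\!\left(\frac{\omega}{16K^3}\right)\log\frac{4eK^3H}{\omega}.$$
With probability at least $1-\delta$, the following hold.

(a) Algorithm 1 stops within $T$ stages with $|\mathcal E|\le2K^5T^2$. It enrolls at most $CK^{13}T^5\omega^{-2}\log(KT/\delta)$ patients.

(b) For every $a$, the estimate $1+\kappa(\chi_a)-\hat\mu(U_a)$ is within $\omega$ of $\mathbb EY(a)$, and $\|\beta(a)\|_1\le168K^4T$.

(c) If (1) holds, then $\mathbb E_X\max_a|Q(X,a)-Q_\beta(X,a)|\le(r+2)\omega$.

In (c) the maximum lies inside the expectation. An encoder learned without covariates is thus accurate for the combination that each individual should receive.

**Theorem 2.** Let Assumption 1 and (1) hold, let $\varepsilon\in(0,1)$, and take $\omega=\varepsilon/\{4(r+2)\}$. On the event of Theorem 1, the rule of Section 3.3 satisfies
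$$\mathbb E\sup_{c,B}\Delta_{c,B}\le\frac\varepsilon2+336K^4T\ \mathbb E_X\max_{e\in\mathcal E}|\tilde Q(X,e)-Q(X,e)|,$$
where the expectations are conditional on the trial data.

Suppose each arm's regression has root mean squared error at most $\rho$. Then the last expectation, averaged over the last stage, is at most $|\mathcal E|^{1/2}\rho$. For Lipschitz functions on $[0,1]^p$, histograms attain $\rho=O(n_0^{-1/(p+2)})$ from $n_0$ patients (Györfi et al., 2002, Theorem 4.3). For fixed $p$, the whole trial then has size $\mathrm{poly}(K,T,r)\,\varepsilon^{-(p+2)}$ at constant confidence.

### 4.2 Encoder Dimension Bound

**Theorem 3.** Let Assumption 1 hold and let $0<\tau\le1/2$.

(a) *Sparse interactions.* If at most $s$ of the functions $\theta_z$ with $|z|>d$ are not identically zero, then $D(\tau)\le H+s$, and (1) holds with $r\le H+s$.

(b) *Latent Bliss types.* Suppose that $\theta_z(x)=\sum_{j=1}^q\alpha_j(x)\pi_j(z)$ for $|z|>d$, where $\alpha_j\ge0$, $\sum_j\alpha_j\le1$, and each $\pi_j$ is a product distribution. Then $D(\tau)\le H+q(K+1)^{\lceil\log_2(1/\tau)\rceil}$, and (1) holds with $r\le H+q$.

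(c) *No further structure.* In every case, $\log D(\tau)\le CK^{1/3}(\log K)\log(KH/\tau)$.

In (b), the drugs act independently in the sense of Bliss (1939) within each of $q$ unobserved patient types. Substituting these bounds in Theorem 1 gives the following.

**Corollary 1.** Fix $d$ and $\delta$. In the three cases of Theorem 3, the encoder required by Theorem 2 is learned from, respectively,
$$\frac{\mathrm{poly}\{K,s,\log(2/\varepsilon)\}}{\varepsilon^2},\qquad K^{O\{\log(Kq/\varepsilon)\}},\qquad \exp\Big\{O\Big(K^{1/3}\log K\,\log\frac{K(r+2)}{\varepsilon}\Big)\Big\}$$
patients.

### 4.3 Lower Bounds

The next results need no covariates and use binary outcomes. The cost is $c(a)=|a|$ and the budget $B$ is a positive integer. Both are known when the trial is designed. The cohort size is arbitrary, and $n$ is the trial size.

**Theorem 4.**

(a) If $K\ge3B$ and $n\le\frac12(K/B-1)^B$, every single-stage trial has $\mathbb E\Delta_{c,B}\ge2^{-B}/(24B^2)$ for some model in Theorem 3(a) with $d=0$ and $s\le2^{B+1}$.

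(b) If $B=\lfloor K/3\rfloor$ and $n\le2^{\sqrt{B/6}-1}$, every single-stage trial has $\mathbb E\Delta_{c,B}\ge1/(8K^2)$ for some model satisfying Assumption 1 with $d=0$.

(c) If $K\ge8B$ and $n\le\frac16\binom KB$, every trial has $\mathbb E\Delta_{c,B}\ge2^{-B-2}$ for some model in Theorem 3(b) with $d=0$ and $q\le2^{B-1}$.

(d) Without Assumption 1, if $n+1\le\frac12\binom KB$, every trial has $\mathbb E\Delta_{c,B}\ge1/2$ for some model with at most $2^B$ nonzero coefficients besides $\theta_\emptyset$.

Take $B=\lfloor\log_2K\rfloor$ in (a), (c) and (d), and $\omega=\delta=1/(32K^2)$ in Theorem 1. The number of patients needed for expected value reduction below $1/(8K^2)$ is then as follows.

| Model, without covariates | Single-stage trial | Adaptive trial |
|---|---|---|
| $2K$ terms of any sign | $K^{\Omega(\log K)}$ | $K^{\Omega(\log K)}$ |
| $2K$ nonnegative terms | $K^{\Omega(\log K)}$ | $K^{O(1)}$ |
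| $K$ Bliss types | $K^{\Omega(\log K)}$ | $K^{\Theta(\log K)}$ |
| Any nonnegative terms | $\exp\{\Omega(\sqrt K)\}$ | $\exp\{O(K^{1/3}\log^2K)\}$ |

Theorem 1 also has a partial converse. Any trial that learns all combinations implies an encoder no larger than the trial.

**Proposition 1.** Let $\pi$ be a probability distribution on the subsets of $[K]$. Consider the models $Q(a)=3/4-\nu(\chi_a)/4$ with $0\le\nu\le2\pi$. Suppose a trial with $n$ patients estimates every $Q(a)$ within $\varepsilon$, simultaneously with probability at least $3/4$, in each of these models. Then some subspace of dimension at most $n$ is within $L^1(\pi)$ distance $8\varepsilon$ of every $\chi_a$.

## 5. Discussion

When high-order interactions share a sign, a small treatment encoder can be found and certified at polynomial cost. The gain comes from choosing arms in response to outcomes. By Theorem 4, no reweighting of single-stage data can achieve it.

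Several questions remain open. The worst-case adaptive sample size under Assumption 1 lies between $K^{\Omega(\log K)}$ and $\exp\{\tilde O(K^{1/3})\}$. The converse in Proposition 1 is in $L^1$, whereas Theorem 1 uses $L^2$. The polynomial in Theorem 1 has high degree, so the theorem establishes learnability and is not a practical sample size formula. Finally, our bounds concern patients and not computing time, which is polynomial in $2^K$. Even for known $Q$, the allocation problem contains maximum coverage, which is NP-hard (Feige, 1998).

## Supplementary Materials

### S1. Two lemmas

Say that $a$ is *$\lambda$-spanned* by $\mathcal P$ if some $\varphi=\sum_{p\in\mathcal P}w_p\chi_p$ has $\|w\|_2\le1$ and $\mu\{(\chi_a-\varphi)^2\}\le\lambda$.

The first lemma turns approximation under the unknown measure $\mu$ into inequalities valid at every point. The squaring device is adapted from Bazzi (2009) and Razborov (2009), who used it for DNF formulas under the uniform distribution.

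**Lemma 1.** Let $\mathcal P$, $M$ and $\mathcal E$ be as in Algorithm 1. Suppose every prefix of $a$ is $\lambda$-spanned by $\mathcal P$. Then there are $L,U\in\mathcal F(\mathcal E)$ with
$$L\le\chi_a\le U,\qquad\mu(U-L)\le2K^3\lambda,\qquad\|U\|_1+\|L\|_1\le28K^3M.$$

*Proof.* Put $a_j=a\cap[j]$, and let $\varphi_j$ be the approximant of $\chi_{a_j}$. Put $I_k(z)=\mathbb I(k\in z)=1-\chi_{\{k\}}(z)$. Splitting according to the first element of $a_j\cap z$ gives
$$\chi_{a_j}=1-\sum_{k\in a_j}I_k\,\chi_{a_{k-1}}. \tag{8}$$
Define
$$F_j=1-\sum_{k\in a_j}I_k\varphi_{k-1},\qquad U^{(j)}=F_j^2 .$$
Where $\chi_{a_j}=1$, every $I_k$ in the sum vanishes, so $F_j=1$. Elsewhere $\chi_{a_j}=0$. In both cases
$$U^{(j)}-\chi_{a_j}=(F_j-\chi_{a_j})^2\ge0 .$$
By (8) and the triangle inequality in $L^2(\mu)$, this function has $\mu$-integral at most $K^2\lambda$.

Take $U=U^{(K)}$ and $L=1-\sum_{k\in a}I_kU^{(k-1)}$. By (8),
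$$\chi_a-L=\sum_{k\in a}I_k\big(U^{(k-1)}-\chi_{a_{k-1}}\big)\ge0,$$
with integral at most $K^3\lambda$. Hence $\mu(U-L)\le2K^3\lambda$.

Since $\chi_b\chi_{b'}=\chi_{b\cup b'}$, the norm $\|\cdot\|_1$ is submultiplicative. From $\|\varphi_j\|_1\le\sqrt M$ and $\|I_k\|_1=2$ we get
$$\|F_j\|_1\le3K\sqrt M,\qquad\|U^{(j)}\|_1\le9K^2M,\qquad\|L\|_1\le19K^3M.$$
Each term of $U$ or $L$ involves at most two members of $\mathcal P$ and three single drugs. As $\emptyset\in\mathcal P$, both functions lie in $\mathcal F(\mathcal E)$. ∎

The second lemma is a standard determinant argument (Abbasi-Yadkori et al., 2011; Vakili et al., 2021).

**Lemma 2.** Let $0<\lambda\le1$. Suppose $p_1,\dots,p_n$ are such that no $p_i$ is $\lambda$-spanned by its predecessors. Then $n\le5D(\lambda/4)\log(eH/\lambda)$.

*Proof.* Let $G_i$ be the Gram matrix of $\chi_{p_1},\dots,\chi_{p_i}$ in $L^2(\mu)$. By the Schur complement formula,
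$$\frac{\det(I+G_i/\lambda)}{\det(I+G_{i-1}/\lambda)}=1+\min_w\Big[\|w\|_2^2+\frac1\lambda\,\mu\Big\{\Big(\chi_{p_i}-\sum_{j<i}w_j\chi_{p_j}\Big)^2\Big\}\Big]>2 .$$

Let $D=D(\lambda/4)$. Projecting on the subspace that defines $D$ gives $G_n=G'+G''$, with both terms positive semidefinite. Here $G'$ has rank at most $D$ and trace at most $nH$, and $G''$ has trace at most $n\lambda/4$. Concavity of $\log\det$ and the arithmetic–geometric mean inequality give
$$n\log2\le\log\det(I+G'/\lambda)+\frac{\operatorname{tr}G''}{\lambda}\le D\log\Big(1+\frac{nH}{D\lambda}\Big)+\frac n4 .$$
With $y=n/D$, this implies $0.44y\le\log(1+y)+\log(H/\lambda)$. Since $\log(1+y)\le0.22y+0.74$, we obtain $y\le5\log(eH/\lambda)$. ∎

### S2. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Hoeffding's inequality at each stage, conditionally on the past. Stage $t$ has an estimate with error above $\eta$ with probability at most $\delta/(2t^2)$. So, with probability at least $1-\delta$, at every stage
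$$|\hat\mu(F)-\mu(F)|\le\eta\|F\|_1\quad\text{for all }F\in\mathcal F(\mathcal E). \tag{9}$$
We work on this event and put $\lambda=\omega/(4K^3)$.

(a) Suppose all prefixes of $a$ are $\lambda$-spanned by the current $\mathcal P$. For the pair in Lemma 1, (9) bounds the left side of (7) by
$$2K^3\lambda+3\eta\cdot28K^3M=\omega,$$
so $a$ is certified.

Consequently, each nonterminal stage $t$ adds a prefix $p_t$ that was not $\lambda$-spanned by $\mathcal P$. That $\mathcal P$ contains $p_1,\dots,p_{t-1}$. By Lemma 2 there are at most $T-1$ nonterminal stages.

At every stage, $M\le KT$, $|\mathcal E|\le2K^3M^2\le2K^5T^2$ and $1/\eta\le168K^4T/\omega$. Summing the enrollments in Step 2 proves (a).

(b) At termination, (7) and (9) give
$$\mu(U_a-L_a)+\eta(\|U_a\|_1+\|L_a\|_1)\le\omega$$
for every $a$. Since $L_a\le\chi_a\le U_a$, it follows that
$$0\le\mu(U_a-\chi_a)\le\omega-\eta\|U_a\|_1. \tag{10}$$
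Therefore $|\hat\mu(U_a)-\mu(\chi_a)|\le\omega$ and $\|\beta(a)\|_1\le\omega/\eta\le168K^4T$. Averaging (4) over $X$ gives (b).

(c) Let $h_a(x)=Q(x,a)-Q_\beta(x,a)$. By (6) and (10), $h_a\ge0$ and $\mathbb Eh_a(X)\le\omega$. By (1) and (5), every $h_a$ is a linear combination of $1$, $m$ and the coordinates of $\alpha$. The $h_a$ thus span a space of dimension $k\le r+2$.

Choose $k$ of them, say $h_{b_1},\dots,h_{b_k}$, whose coordinate vectors in a fixed basis have the largest absolute determinant. By Cramer's rule, every $h_a$ is a combination of these with coefficients in $[-1,1]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Hence $\max_ah_a\le\sum_ih_{b_i}$ pointwise, and taking expectations proves (c). ∎

*Proof of Theorem 2.* The feasible set in (2) does not depend on $Q$. So, for all $c$ and $B$,
$$\Delta_{c,B}\le\frac2N\sum_i\max_a|\hat Q(X_i,a)-Q(X_i,a)|.$$
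By (5),
$$|\hat Q(x,a)-Q_\beta(x,a)|\le\|\beta(a)\|_1\max_{e\in\mathcal E}|\tilde Q(x,e)-Q(x,e)|.$$
Parts (b) and (c) of Theorem 1 complete the proof. ∎

### S3. Proof of Theorem 3

There are at most $H$ sets of size at most $d$. The bounds on $r$ therefore follow from (3). Part (a) follows because $\mu$ has at most $H+s$ support points.

(b) Identify $z$ with its indicator vector, and consider one product distribution with $\mathbb P(z_k=1)=p_k$. Expand
$$\chi_a=\prod_{k\in a}\{(1-p_k)-(z_k-p_k)\}$$
into orthogonal terms indexed by $v\subseteq a$. Their squared norms are
$$e_v=\prod_{k\in v}p_k(1-p_k)\prod_{k\in a\setminus v}(1-p_k)^2,\qquad\text{so}\qquad\sum_v2^{|v|}e_v=\prod_{k\in a}(1-p_k^2)\le1 .$$
Truncating at degree $\ell=\lceil\log_2(1/\tau)\rceil$ leaves squared error at most $\tau$. The polynomials of degree at most $\ell$ have dimension at most $(K+1)^\ell$.

Now let $\mu_0$ be the restriction of $\mu$ to $|z|\le d$, and put $\bar\alpha_j=\mathbb E\alpha_j(X)$. Then $\mu\le\mu':=\mu_0+\sum_j\bar\alpha_j\pi_j$. The diagonal map embeds $L^2(\mu')$ isometrically in
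$$L^2(\mu_0)\oplus\bigoplus_jL^2(\bar\alpha_j\pi_j).$$
Take all of the first summand, and the polynomials of degree at most $\ell$ in the others. This subspace has dimension at most $H+q(K+1)^\ell$ and is within squared distance $\tau$ of every $\chi_a$. Projecting it orthogonally onto the image of $L^2(\mu')$ increases neither its dimension nor these distances. Replacing $\mu'$ by $\mu$ only decreases the distances.

(c) We adapt the coordinate-deletion argument of Babai et al. (1986). Diakonikolas et al. (2025) combine such deletion with Chebyshev approximation to learn disjunctions agnostically, with the same exponent $1/3$.

Assume $\mu\ne0$, and put $h=\lceil K^{2/3}\rceil\ge2$ and $\sigma=\tau/(2H)$. For $a,u\subseteq[K]$, define
$$E(a,u)=\{z:\ z\cap a=\emptyset,\ |z\cap u|>h\}.$$
Draw $J=\lceil2K/\sigma\rceil$ points from the normalization of $\mu$. They miss a given set of $\mu$-measure above $\tau/2$ with probability at most $e^{-2K}$. There are at most $4^K$ sets $E(a,u)$. So some fixed list of $J$ points meets every one of them whose measure exceeds $\tau/2$.

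Given $a$, start with $u=[K]$. While $\mu\{E(a,u)\}>\tau/2$, take a listed point $z\in E(a,u)$ and replace $u$ by $u\setminus z$. Each step preserves $a\subseteq u$ and deletes more than $h$ elements. The process therefore stops within $K/h$ steps. Its final set $u$ lies in a family of at most $(J+1)^{K/h}$ sets that does not depend on $a$.

Let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil\sqrt h\,\log_2(2/\sqrt\sigma)\rceil$, and put
$$R(y)=\mathsf T_\ell\Big(\frac{h-y}{h-1}\Big)\Big/\mathsf T_\ell\Big(\frac h{h-1}\Big).$$
The denominator is at least $\frac12(1+h^{-1/2})^\ell\ge\sigma^{-1/2}$. Hence $R(0)=1$ and $|R|\le\sqrt\sigma$ on $[1,h]$.

Approximate $\chi_a(z)$ by $\mathbb I(|z\cap u|\le h)\,R(|z\cap a|)$. Where $|z\cap u|\le h$, we have $|z\cap a|\le h$, so the integrated squared error is at most $H\sigma=\tau/2$. Elsewhere it equals $\mu\{E(a,u)\}\le\tau/2$.

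All these approximants lie in the span of the functions $\mathbb I(|z\cap u|\le h)$ times a monomial of degree at most $\ell$. Thus
$$D(\tau)\le(J+1)^{K/h}(K+1)^\ell,$$
which gives (c). ∎

### S4. Proof of Theorem 4

**A common construction for (a) and (b).** Let $\nu_+$ and $\nu_-$ be permutation-invariant distributions on the subsets of a $B$-element set. Let $G_\pm(j)$ be the probability of missing a given $j$-element subset. Suppose that
$$G_+(j)=G_-(j)\ \text{ for }j<h,\qquad|G_+(B)-G_-(B)|\ge\xi. \tag{11}$$
We claim that, if $K\ge3B$ and $n\le\frac12(K/B-1)^h$, every single-stage trial has $\mathbb E\Delta_{c,B}\ge\xi/(48B^2)$ for one of the models below.

The increments $b_\pm(j)=G_\pm(j-1)-G_\pm(j)$ lie in $[0,1]$ and are nonincreasing in $j$. By (11), and after exchanging signs if necessary, some $j^*$ has $b_+(j^*)-b_-(j^*)\ge\xi/B$. Let $\bar b$ be the midpoint of these two numbers.

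Fix a set $W$ of $B$ drugs. Let $S$ be a $B$-element subset of the other $K-B$ drugs, and let $O$ be the remaining drugs. Place $\nu_\pm$ on $S$, and define
$$Q_\pm(a)=\frac{2|a\cap S|+(2+\bar b)|a\cap W|+F_\pm(a)}{6B},$$
where $F_\pm(a)=1$ if $a$ meets $O$, and $F_\pm(a)=1-G_\pm(|a\cap S|)$ otherwise.

These functions take values in $[0,1]$ and satisfy Assumption 1 with $d=0$. Their nonempty terms are $2B$ singletons and the sets $O\cup v$, with $v$ in the support of $\nu_\pm$.

The two models differ at $a$ only if $a\setminus W\subseteq S$ and $|a\setminus W|\ge h$. For uniformly random $S$, this has probability at most $\{B/(K-B)\}^h$. The assignments do not depend on outcomes. So, for some $S$, the trial contains such an arm with probability at most $1/2$. For that $S$, the two laws of the data have total variation distance at most $1/2$.

Consider the Lagrangian
$$\Lambda_\pm(a)=6BQ_\pm(a)-(2+\bar b)|a|=F_\pm(a)-\bar b\,|a\cap S|-(2+\bar b)|a\cap O|.$$
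It vanishes at $\emptyset$ and is at most $-1$ when $a$ meets $O$. Otherwise it depends only on $j=|a\cap S|$, with increments $b_\pm(j)-\bar b$. Hence $\Lambda_+(a)$ is at least $\xi/(2B)$ below its maximum whenever $|a\cap S|<j^*$. The same holds for $\Lambda_-(a)$ whenever $|a\cap S|\ge j^*$.

Padding with drugs from $W$ gives a maximizer of size exactly $B$, which may be given to the whole cohort. For any feasible allocation, therefore,
$$\Delta_{c,B}\ge\frac1{6BN}\sum_i\{\max\Lambda_\pm-\Lambda_\pm(a_i)\}.$$
Let $f$ be the fraction of the cohort with $|a_i\cap S|\ge j^*$. The two value reductions are at least $\xi(1-f)/(12B^2)$ and $\xi f/(12B^2)$, respectively. The total variation bound gives $\mathbb E_+(1-f)+\mathbb E_-f\ge1/2$, and the claim follows.

(a) Take the uniform distributions on even and on odd subsets. Then (11) holds with $h=B$ and $\xi=2^{1-B}$. Each model has $2B+2^{B-1}\le2^{B+1}$ nonempty terms.

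(b) Nisan and Szegedy (1994) proved that a real polynomial approximating the OR of $B$ bits within $1/3$ on $\{0,1\}^B$ has degree at least $\sqrt{B/6}$. Put $h=\lceil\sqrt{B/6}\rceil$. By linear programming duality, some signed measure $\psi$ of total variation norm one annihilates all polynomials of degree below $h$ and has $|\psi(\mathrm{OR})|>1/3$.

As $\psi$ annihilates constants, its mass at $\emptyset$ exceeds $1/3$ in absolute value. Averaging over permutations and renormalizing preserves these properties. Let $\nu_\pm$ be twice the positive and negative parts of $\psi$. Since $\chi_a$ has degree $|a|$, (11) holds with $\xi=2/3$. Finally, $K/B-1\ge2$ and $72B^2\le8K^2$.

(c) For $|S|=B$, put
$$Q_0(a)=\tfrac34-2^{-|a|-1},\qquad Q_S(a)=Q_0(a)+2^{-|a|-1}\mathbb I(S\subseteq a).$$
Then $1-Q_S(a)=\frac14+\frac12\mathbb P(Z\cap a=\emptyset)$, where $Z$ is uniform among sets with $|Z\cap S|$ odd. Conditioning on $Z\cap S$ expresses this law as a mixture of $2^{B-1}$ product distributions.

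All means lie in $[1/4,3/4]$. One patient on arm $a$ thus contributes Kullback–Leibler divergence at most $\frac43\,4^{-|a|}\,\mathbb I(S\subseteq a)$. Since $\binom{|a|}B\le2^{|a|}$, the average of this over $S$ is at most $\frac23\big/\binom KB$. By the chain rule, the divergence of the law of the data under $Q_0$ from that under $Q_S$ averages at most $1/9$. By Pinsker's inequality, the total variation distance averages less than $1/4$.

For a feasible allocation, put
$$y_S=\frac1N\sum_i2^{B-|a_i|}\,\mathbb I(S\subseteq a_i)\in[0,1].$$
Its average over $S$ is at most $2^B/\binom KB\le1/4$. Hence the average of $\mathbb E_Sy_S$ is at most $1/2$.

Giving $S$ to everyone has value $3/4$. By Jensen's inequality and the budget, the allocation has value at most $3/4-2^{-B-1}(1-y_S)$. This proves (c).

(d) This is the usual example for sparse polynomials (Roth and Benedek, 1991). For $|S|=B$, take
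$$Q_S(a)=\mathbb I(a=S)=\sum_{v\subseteq S}(-1)^{|v|}\chi_a\big(([K]\setminus S)\cup v\big).$$
The trial behaves as under $Q\equiv0$ until it assigns $S$. Under $Q\equiv0$ and uniform $S$, it does so with probability at most $n/\binom KB$. The expected fraction of the cohort then given $S$ is at most $1/\binom KB$. So the value averages at most $1/2$, while the optimum is $1$. ∎

### S5. Proof of Proposition 1

Let $n_b$ be the expected number of patients on arm $b$ when $\nu=\pi$. The operator $\Sigma=\sum_bn_b\,\chi_b\otimes\chi_b$ on $L^2(\pi)$ has trace at most $n$. Its eigenvectors with eigenvalue above $1$ therefore span a space $V$ of dimension at most $n$.

Suppose some $\chi_a$ has $L^1(\pi)$ distance above $8\varepsilon$ from $V$. By duality, there is a function $f\perp V$ with $|f|\le1$ and $\pi(f\chi_a)>8\varepsilon$. The models $\nu=\pi$ and $\nu=(1+f)\pi$ then differ at $a$ by more than $2\varepsilon$. Success in both forces the laws of the data to have total variation distance at least $1/2$.

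However, all means lie in $[1/4,3/4]$, so the Kullback–Leibler divergence between these laws is at most
$$\frac{16}3\sum_bn_b\Big\{\frac{\pi(f\chi_b)}4\Big\}^2=\frac13\langle f,\Sigma f\rangle\le\frac13 .$$
Pinsker's inequality bounds the distance by $6^{-1/2}<1/2$, a contradiction. ∎
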